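\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title{When to Ignore Your Neighbor?\\
Reliable Links Hurt Bandit Agents That Share Only Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ComEx protocol of Madhushani and Leonard, a cooperative bandit agent broadcasts a reward only when it pulls an arm other than its empirical best. We show that such a group can gain polynomially from losing its messages. Consider $N$ agents on a complete graph, two Gaussian arms and a horizon $T\ge N$, and let each message reach each agent independently with probability $p$. For every fixed $p\in(0,1]$, the worst-case group regret of ComEx with Thompson sampling is $N^{1/(2-p)}\sqrt T$ up to logarithmic factors. The exponent increases with the reliability of the links. With perfect links the group does no better, up to logarithms, than $N$ isolated agents. We prove the same for ComEx with UCB sampling, which disproves the regret bound stated for that algorithm. If instead each Thompson sampling agent keeps only a random $1/\log N$ fraction of the messages it receives, the group attains the optimal order $\sqrt{NT}$ up to logarithms, with a communication cost that is polylogarithmic in $T$.
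\end{abstract}

\section{Introduction}
Agents that face the same bandit problem learn faster when they pool their rewards. With two arms, $N$ isolated agents have worst-case group regret of order $N\sqrt T$ over $T$ rounds, and pooling can reduce this to order $\sqrt{NT}$. Broadcasting every reward is expensive, so it is natural to look for a simple rule that selects the rewards worth sending.

ComEx \cite{ML21} is such a rule. An agent broadcasts when it explores and is silent when it pulls its \emph{leader}, the arm with the highest empirical mean. The reasoning is that the leader is pulled so often that each agent can estimate it alone.

The rule has a side effect. An arm is reported only by agents who believe that it is not the best. Once the agents agree on a leader, the shared record of that arm stops growing, even if it is still too short to justify the agreement. Agents who hear the same messages come to agree early. This leads to our question:

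\medskip
\textit{Is a group that communicates only when exploring better off if some of its messages are lost?}
\medskip

We show that it is, and we determine by how much. Suppose each message reaches each agent with probability $p$, and let $\zeta$ be the evidence for the best arm in all messages sent so far, measured in standard deviations. The evidence held by a random agent is approximately normal with mean $\sqrt p\,\zeta$ and variance $1-p$. A fraction of about $\exp(-\frac{p\zeta^2}{2(1-p)})$ of the agents therefore have the wrong leader, and only they report the best arm. Thompson sampling adds a unit of variance, so a fraction of about $\exp(-\frac{p\zeta^2}{2(2-p)})$ pull the inferior arm. Shared learning stalls when the first fraction falls to about $1/N$. At that point about $N^{1/(2-p)}$ agents still pull the inferior arm in each round, and they continue until their own pulls have settled the matter. Our proofs make this calculation rigorous.

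\medskip\noindent\textbf{Key contributions.}
\begin{itemize}[leftmargin=20pt]
\item With perfect links and a small gap, and under \emph{any} sampling rule, ComEx with constant probability leaves every agent with only $O(T\log T)$ observations of one arm (Theorem~\ref{thm:pool}). Under UCB or Thompson sampling its worst-case regret is $N\sqrt T$ up to logarithms (Theorem~\ref{thm:perfect}).
\item For Thompson sampling we determine the worst-case regret at every fixed reliability $p$, up to logarithms. It is $N^{1/(2-p)}\sqrt T$, and the same exponent governs the communication cost (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Discarding received messages at random restores the optimal worst-case regret, up to logarithms, with no change to the sampling or broadcasting rule (Corollary~\ref{cor:discard}).
\end{itemize}

\section{Related work}
\noindent\textbf{Communicating when exploring.}
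The protocol appears in \cite{ML20} and is developed in \cite{ML21}. The first paper names random link failures as future work. The second states regret bounds for UCB sampling and proposes the Thompson sampling version without a guarantee. Neither suggests that failures could help. We know of no earlier analysis of the Thompson sampling version, and of no lower bound separating the group regret of ComEx from that of full communication.

\smallskip\noindent\textbf{Communication cost.}
Protocols that exchange aggregated statistics attain near-optimal worst-case regret \cite{WHCW20}, or optimal gap-dependent regret \cite{TCOM,DoE}, with very few messages. UCB-TCOM \cite{TCOM} also withholds observations of the apparently best arm, but uses confidence intervals to decide when. Our aim is to find out what the ComEx rule achieves, and we do not improve on these message counts.

\smallskip\noindent\textbf{Link failures.}
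Our link model is that of \cite{MDLP21}, where agents share every reward. Deliberately discarding messages is also an idea from that paper. There it evens out the information held by agents of different degrees, and nothing is discarded on a regular graph. The gain we prove occurs on the complete graph and has a different cause.

\smallskip\noindent\textbf{Social learning.}
Herding can destroy most of the information in a large group whose members observe each other's actions \cite{HMST21}. It is also known that restricted observation or diversity among agents can improve what a group learns \cite{BG98,Z10}. Our results are in the same spirit. Here the agents explore deliberately and send exact rewards, and information is lost only through the rule that triggers a message.

\section{ComEx with Link Failures}\label{sec:model}
\noindent\textbf{Notations.}
Throughout, $3\le N\le T$ and $\lambda=\log(NT)$. Positive constants $c,C$ may change from line to line. We write $A\lesssim B$ if $A\le C\lambda^{C}B$ for an absolute constant $C$, and $A\lesssim_p B$ if $C$ may depend on $p$. The standard normal distribution function is $\Phi$, and $x_\pm=\max(\pm x,0)$. The state in round $t$ always means the state at the start of that round. We often omit $t$.

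\smallskip\noindent\textbf{Cooperative stochastic bandits.}
In each of $T$ rounds, each of $N$ agents pulls one of two arms. Each pull of arm $k$ gives an independent $\mathcal N(\mu_k,1)$ reward, and $\Delta=\mu_1-\mu_2\in(0,1]$. Agent $i$ has observed $N_k^{(i)}$ rewards of arm $k$, its own and those it has received, with average $\hm_k^{(i)}$. Its leader is the arm with the larger average. Ties have probability zero.

\begin{definition}{\normalfont(ComEx with reliability $p$)}
In rounds $1$ and $2$, each agent pulls each arm once and broadcasts the rewards. From round $3$ on, an agent broadcasts its arm and reward exactly when the arm is not its leader. Each broadcast reaches each other agent before the next round with probability $p$, independently of everything else.
\end{definition}

We write $m_k(t)$ for the number of broadcasts of arm $k$ before round $t$. A pull that is not broadcast is \emph{silent}.

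\smallskip\noindent\textbf{Sampling rules.}
In \emph{ComEx-UCB}, agent $i$ pulls the arm maximizing $\hm_k^{(i)}+C_k^{(i)}$, where $C_k^{(i)}=\sqrt{2(\xi+1)\log(t-1)/N_k^{(i)}}$ and $\xi\ge1$. In \emph{ComEx-Thompson}, it draws independently from the flat-prior posteriors $\mathcal N(\hm_k^{(i)},1/N_k^{(i)})$ and pulls the arm with the larger draw. It then pulls arm $2$ with probability $\Phi(-z_i)$, where its \emph{score} is
\[
z_i=\sqrt{H_i}\,\big(\hm_1^{(i)}-\hm_2^{(i)}\big),\qquad
\frac1{H_i}=\frac1{N_1^{(i)}}+\frac1{N_2^{(i)}}.
\]
The \emph{public score} $\zeta$ is the same statistic computed from all broadcast rewards, with $H_i$ replaced by $h=m_1m_2/(m_1+m_2)$.

\smallskip\noindent\textbf{Regret and communication cost.}
The group regret $R(T)$ is $\Delta$ times the total number of pulls of arm $2$, and the worst-case regret is $R^*=\sup_{0<\Delta\le1}\E[R(T)]$. The communication cost $L(T)$ is the number of broadcasts. A single learner with $NT$ pulls can simulate the group, so the minimax lower bound for two Gaussian arms \cite[Theorem 15.2]{LS20} gives, for both algorithms,
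\begin{equation}\label{eq:central}
R^*\ge \sqrt{NT}/27 .
\end{equation}

\section{Cooperative Bandits with Perfect Links}
We first show that ComEx limits the amount of pooled information, whatever the sampling rule.

\begin{theorem}\label{thm:pool}{\normalfont(Information pooled by ComEx)}
There are absolute constants $c,C$ with the following property. Let $p=1$, $NT\ge C$ and $\Delta\le(\lambda T)^{-1/2}$, and let the agents use any sampling rule. With probability at least $c$, there is an arm $k$ such that $N_k^{(i)}(t)\le5\lambda T$ for all agents $i$ and all $t\le T$.
\end{theorem}

\begin{proofsketch}
Silent pulls move an agent's centered reward sum by $O(\sqrt{\lambda T})$. After order $\lambda T$ broadcasts, an ordinary fluctuation of the shared sum can exceed this amount. All agents then have the same leader, nobody broadcasts it, and the fluctuation is never averaged out. The proof is in Appendix~\ref{app:pool}.
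\end{proofsketch}

\begin{theorem}\label{thm:perfect}{\normalfont(Group regret with perfect links)}
There are absolute constants $c,C$ with the following property. Let $p=1$, $N\ge C\lambda$ and $\Delta=1/(\lambda\sqrt T)$. Then
\[
\E[R(T)]\ge \frac{cN\sqrt T}{\lambda^2}\ \text{ for ComEx-UCB},\qquad
\E[R(T)]\gtrsim N\sqrt T\ \text{ for ComEx-Thompson}.
\]
\end{theorem}

\begin{proofsketch}
Under UCB, with probability of order at least $1/\lambda$, the broadcast rewards favor arm $2$ and only $O(\lambda T)$ of them are ever sent. Under Thompson sampling, Theorem~\ref{thm:pool} leaves one posterior wide, so agents keep pulling both arms. The proof is in Appendix~\ref{app:perfect}.
\end{proofsketch}

\begin{remark}
On this instance, Theorem 1 of \cite{ML21} bounds the regret of ComEx-UCB by $O(\Delta^{-1}\log T+\Delta N\log N)$. For $T=N$ this is $O(\sqrt N\log^2N)$, whereas the regret is at least $cN^{3/2}/\log^2N$. Our proof also covers the initialization used there, so that bound is false as stated. In the proof of Lemma 2 of \cite{ML21}, the event $\hm_k>\mu_1-C_1$ is taken to imply $\hm_k\ge\mu_k+C_k$, which requires $C_1+C_k\le\Delta_k$. Our result concerns the dependence on $N$ and $\Delta$. It does not contradict the leading term of that bound as $T\to\infty$ on a fixed instance.
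\end{remark}

\section{Cooperative Bandits with Lossy Links}
\subsection{Upper and lower bounds for ComEx-Thompson}

\begin{theorem}\label{thm:upper}{\normalfont(Group regret and communication cost of ComEx-Thompson)}
For all $1/\lambda\le p\le1$ and $0<\Delta\le1$,
\[
\E[R(T)]\lesssim\min\Big\{N^{\frac1{2-p}}\sqrt T,\ \frac N\Delta\Big\},
\qquad
\E[L(T)]\lesssim N+\frac{N^{\frac1{2-p}}}{\Delta^2}.
\]
\end{theorem}

\begin{proofsketch}
We split time at the first round $\rho$ in which $|\zeta|$ is large enough to leave only polylogarithmically many dissenting agents. Before $\rho$, both arms are broadcast so often that an agent's own pulls are negligible. The scores then follow the normal profile described in the introduction, far into its tails. After $\rho$, silent pulls matter and the profile is lost. We instead subtract an agent's later estimate of the gap from the public estimate at $\rho$. The unknown gap cancels, and a variance bound that holds for all later sample sizes gives the same exponent. The proof is in Appendix~\ref{app:upper}.
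\end{proofsketch}

\begin{theorem}\label{thm:lower}{\normalfont(Matching lower bounds)}
Fix $p\in(0,1)$. There is $D=D(p)$ such that, if $N\ge\lambda^D$, then for some $\Delta\le T^{-1/2}$ ComEx-Thompson satisfies
\[
\E[R(T)]\gtrsim_p N^{\frac1{2-p}}\sqrt T,
\qquad
\E[L(T)]\gtrsim_p \frac{N^{\frac1{2-p}}}{\Delta^2}.
\]
\end{theorem}

\begin{proofsketch}
With constant probability, arm $2$ has been broadcast far more often than arm $1$ by round $\rho$. Only broadcasts of arm $1$ can then move $\zeta$, and too few agents are left to send them before the horizon. The proof is in Appendix~\ref{app:lower}.
\end{proofsketch}

\begin{corollary}\label{cor:main}{\normalfont(Worst-case regret)}
For every fixed $p\in(0,1]$ and all $3\le N\le T$, ComEx-Thompson satisfies
\[
N^{\frac1{2-p}}\sqrt T\ \lesssim_p\ R^*\ \lesssim_p\ N^{\frac1{2-p}}\sqrt T .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, and it is trivial when $\lambda<1/p$. For the lower bound use Theorem~\ref{thm:perfect} or~\ref{thm:lower}. If $N$ is too small for these theorems, then $N\lesssim_p1$ and \eqref{eq:central} suffices.
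\end{proof}

\subsection{Discarding messages}
The factors hidden in Theorem~\ref{thm:upper} do not depend on $p$, so we may let $p$ tend to zero.

\begin{corollary}\label{cor:discard}{\normalfont(ComEx-Thompson with discarding)}
Suppose the links are perfect and each agent keeps each received message independently with probability $1/\log N$. Then $R^*\lesssim\sqrt{NT}$ and $\E[L(T)]\lesssim N+\sqrt N/\Delta^2$.
\end{corollary}
\begin{proof}
This is the model with $p=1/\log N\ge1/\lambda$, and $N^{1/(2-p)}\le N^{(1+p)/2}=\sqrt{eN}$.
\end{proof}

\section{Discussion}
\paragraph{Limitations.}
We treat two Gaussian arms on a complete graph with independent losses. The powers of $\lambda$ are large and have not been optimized. The results therefore identify exponents, and do not predict performance in small groups. We report no experiments. For $p<1$, we do not claim that the gap-dependent regret bound $N/\Delta$ is sharp.

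\paragraph{Future extensions.}
The exponent of ComEx-UCB for $p<1$ remains open. It need not equal that of Thompson sampling, because a UCB agent broadcasts only when its two sample counts are sufficiently unbalanced. It would also be interesting to treat more arms, and fixed random graphs in place of random losses.

\section{Conclusion}
ComEx shares information about the best arm only while some agents fail to recognize it. Reliable links remove those agents early. Under Thompson sampling this gives worst-case regret $N^{1/(2-p)}\sqrt T$ up to logarithms, so the exponent moves from that of isolated agents to that of full communication as $p$ decreases.

\appendix

\section{Proof of Theorem \ref{thm:pool}}\label{app:pool}
We first set up notation used in all the proofs. We may assume that $\lambda$ exceeds any given constant. This follows from the hypotheses of Theorems~\ref{thm:pool}, \ref{thm:perfect} and~\ref{thm:lower}, and Theorem~\ref{thm:upper} is trivial for bounded $NT$.

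The \emph{noise} of a reward is the reward minus its mean. Order all pulls by round and then by agent. \emph{Tape $k$} is the sequence $\epsilon_{k,1},\epsilon_{k,2},\dots$ of noises of the broadcast rewards of arm $k$, and $W_k(m)$ is the sum of its first $m$ entries. Draw independent Bernoulli$(p)$ \emph{marks} $B^{(i)}_{k,j}$ in advance. Agent $i$ receives entry $j$ of tape $k$ if $B^{(i)}_{k,j}=1$. The sender has a mark too, but keeps its own reward regardless.

A \emph{stack} is a subsequence of the noises in which the membership of each noise is decided before its value is revealed. We extend each stack to an infinite sequence with fresh variables. By optional skipping, a stack is an i.i.d.\ standard normal sequence, independent of the marks, and disjoint stacks are independent. The tapes are stacks, because the decision to broadcast precedes the reward. The \emph{height} of a stack with partial sums $S_n$ is $\max_{n\le NT}|S_n|/\sqrt n$.

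\begin{lemma}\label{lem:height}{\bf(Height of a stack)}
The height $Z$ satisfies $\P(Z\ge x)\le10\lambda x^2e^{-x^2/2}$ for $x\ge1$. If $Q$ is the sum of the squared heights of at most six disjoint stacks, then
\[
\E\big[e^{Q/2}\,\one\{\text{all these heights are at most }\sqrt{20\lambda}\}\big]\lesssim1 .
\]
\end{lemma}
\begin{proof}
This is the usual peeling argument. With $\gamma=1+x^{-2}$, cover $[1,NT]$ by at most $3\lambda x^2$ blocks $[\gamma^j,\gamma^{j+1})$. By the maximal inequality, each block contributes at most $2e^{-x^2/(2\gamma)}\le2e^{(1-x^2)/2}$. Integrating the tail gives $\E[e^{Z^2/2}\one\{Z^2\le20\lambda\}]\le C\lambda^3$, and independence gives the second claim.
\end{proof}

Let $Q_0$ be the sum of the squared heights of the two tapes. Let $Q_i'$ be the same sum for the two stacks formed by agent $i$'s observations of each arm. By Cauchy--Schwarz, in every round
\begin{equation}\label{eq:scores}
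|\zeta-\Delta\sqrt h|\le\sqrt{Q_0},\qquad |z_i-\Delta\sqrt{H_i}|\le\sqrt{Q_i'}.
\end{equation}

Now let $p=1$ and $M=\lambda T$. Let $V_k^{(i)}(v)$ be the partial sums of the stack of agent $i$'s silent pulls of arm $k$. After $v\le T$ such pulls,
\begin{equation}\label{eq:est}
\hm_k^{(i)}-\mu_k=\frac{W_k(m_k)+V_k^{(i)}(v)}{m_k+v}.
\end{equation}
Let $\cV$ be the event that $|V_k^{(i)}(v)|\le3\sqrt M$ for all $i,k$ and $v\le T$. The maximal inequality gives $\P(\cV^c)\le4Ne^{-9\lambda/2}$.

Let $\tau\le T$ be the first round with $\min(m_1,m_2)\ge M$. If there is no such round, the conclusion of the theorem holds. The maximal inequality for the reverse martingale $W_k(m)/m$ gives
\[
\P\Big(\sup_{m\ge M}|W_k(m)|/m>4/\sqrt M\Big)\le1/16 .
\]
So with probability at least $7/8$, either $\tau$ does not exist, or $|W_k(m_k)|\le4m_k/\sqrt M$ for both arms in round $\tau$.

Condition on a history of the second kind. Let $k$ be the arm with fewer broadcasts and $l$ the other arm. A round adds at most $N\le M$ broadcasts, so $m_k(\tau)\le2M$ and $W_k(m_k(\tau))\ge-8\sqrt M$. The unread parts of the tapes are independent of the history. By Brownian scaling, with probability at least an absolute constant,
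\[
W_k(m)\ge100\sqrt M\ \text{ for }3M\le m\le4M,\qquad
W_l(m)\le8m/\sqrt M\ \text{ for all }m\ge m_l(\tau).
\]
(The second event fails only if a fresh walk exceeds $4(M+n)/\sqrt M$ at some step $n$, which has probability at most $e^{-32}$.)

Suppose these events and $\cV$ hold. In any round with $m_k\in[3M,4M]$, equation \eqref{eq:est} gives, for every agent,
\[
\hm_k^{(i)}-\mu_k\ge19/\sqrt M,\qquad \hm_l^{(i)}-\mu_l\le11/\sqrt M.
\]
Since $\Delta\le1/\sqrt M$, arm $k$ is every agent's leader and is not broadcast. The count $m_k$ cannot jump over this interval, so $m_k\le4M$ and $N_k^{(i)}\le5M$ throughout. As $\P(\cV^c)$ is negligible, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:perfect}}\label{app:perfect}
Keep $M=\lambda T$, so that $\Delta=\sqrt T/M\le1/\sqrt M$.

\paragraph{Thompson sampling.}
On the event of Theorem~\ref{thm:pool} we have $H_i\le5M$, so $z_i\le3+\sqrt{Q_i'}$ by \eqref{eq:scores}. By Lemma~\ref{lem:height}, $\P(Q_i'>20\log\lambda)\le1/\lambda$. For each $i$, therefore, with probability at least a constant we have $\Phi(-z_i)\gtrsim1$ in all rounds. Hence $\E[R(T)]\gtrsim\Delta NT\gtrsim N\sqrt T$.

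\paragraph{UCB sampling.}
An agent pulls arm $k$ while its leader is $l\ne k$ only if $N_k^{(i)}<N_l^{(i)}$, which forces $m_k<m_l+T$. Since $N\le T$, at all times
\begin{equation}\label{eq:ladder}
|m_1-m_2|\le2T .
\end{equation}
Let $A=1600$ and let $\cE$ be the event
\[
W_1\le\sqrt T\ \text{ on }[1,3M],\qquad
W_2\ge A\sqrt T\ \text{ on }[T/256,M],\qquad
W_2\ge A\sqrt M\ \text{ on }[M,2M].
\]
Embed the tapes in Brownian motions. By reflection, the condition on $W_1$ has probability at least $c\sqrt{T/M}$. The path $W_2$ exceeds $2A\sqrt T$ at time $T/256$ with constant probability. By reflection, it then stays above $A\sqrt T$ and exceeds $2A\sqrt M$ at time $M$ with probability at least $c\sqrt{T/M}$. It then stays above $A\sqrt M$ until time $2M$ with constant probability. Thus $\P(\cE)\ge c/\lambda$.

On $\cE\cap\cV$, suppose $m_2\in[M,2M]$. Then $m_1\in[M/2,3M]$ by \eqref{eq:ladder}, and \eqref{eq:est} gives $\hm_2^{(i)}-\mu_2\ge500/\sqrt M$ and $\hm_1^{(i)}-\mu_1\le8/\sqrt M$ for all $i$. So nobody broadcasts arm $2$. It follows that $m_2\le2M$ and $m_1\le3M$ at all times, including after round $T$.

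Call agent $i$ \emph{typical} if
\begin{enumerate}[label=(\alph*),nosep]
\item $|V_k^{(i)}(v)|\le3\sqrt T$ for both arms and all $v\le T$, and
\item its two observation stacks have height at most $\sqrt{\log(T/8)}$.
\end{enumerate}
Condition (a) is independent of $\cE$ and has probability at least $1-4e^{-9/2}>0.9$. Condition (b) fails with probability at most $C\lambda^2/\sqrt T$, which is $o(1/\lambda)$ because $\lambda\le2\log T$. Hence $\P(\cE\cap\cV\cap\{i\text{ typical}\})\ge0.8\,\P(\cE)$.

Let $t_0=\lceil T/2\rceil$. We claim that a typical agent has at least $T/128$ observations of each arm in round $t_0$. It has pulled some arm $l$ at least $T/4-1$ times by then. At the last of these pulls, $t-1\ge T/8$ and $N_l^{(i)}\ge T/8$. By (b), both estimation errors were then at most half the corresponding bonuses. The other arm $k$ therefore satisfied
\[
\tfrac12C_k^{(i)}\le\Delta+\tfrac32C_l^{(i)}\le2\sqrt{2(\xi+1)\log(t-1)}\,\sqrt{8/T},
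\]
which proves the claim. With \eqref{eq:ladder}, it gives $N_2^{(i)}\le N_1^{(i)}+3T\le385N_1^{(i)}$ from round $t_0$ on.

Work on $\cE\cap\cV$. If $m_2(t_0)<T/256$, every typical agent has made at least $T/256$ silent pulls of arm $2$. Otherwise, in every round $t\ge t_0$ a typical agent has $N_2^{(i)}\le3M$ and
\[
\hm_2^{(i)}-\hm_1^{(i)}\ge\frac{(A-3)\sqrt T}{N_2^{(i)}}-\frac{4\sqrt T}{N_1^{(i)}}-\frac{\sqrt T}{M}
\ge\frac{(A-3-1540-3)\sqrt T}{N_2^{(i)}}>0 .
\]
Each of its pulls of arm $1$ in these rounds is then broadcast, and there are at most $3M$ such broadcasts in all. In both cases, if $J$ agents are typical, arm $2$ is pulled at least $JT/256-3M$ times. For $N\ge C\lambda$ we obtain
\[
\E[R(T)]\ge\Delta\,\P(\cE)\Big(\frac{0.8NT}{256}-3\lambda T\Big)\ge\frac{cN\sqrt T}{\lambda^2}.
\]
The argument needs only that initialization produces between $1$ and $N$ broadcasts of each arm. In \cite{ML21}, every agent pulls a random arm in round $1$ and broadcasts the reward. The requirement then holds with probability at least $1/2$, independently of the stacks, so the bound holds there too.\qed

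\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
From now on let
\[
\beta=\frac{1-p}{2-p}\le\frac12,\qquad M=\frac{\lambda^3}{\Delta^2},\qquad T_*=\min(T,M),\qquad\delta=\lambda^{-8},
\]
so that $1-\beta=1/(2-p)$. The \emph{main case} is $p\le1-1/\lambda$ and $N>\lambda^{30}$. Outside it we have $N^\beta\lesssim1$, and we put $\rho=3$. In the main case, define $\theta$ and $a>0$ by
\[
\theta=\exp\Big(-\frac{p\,\zeta^2}{2(1-p)}\Big),\qquad
\exp\Big(-\frac{p\,a^2}{2(1-p)}\Big)=\frac{\lambda^{30}}N .
\]
Then $a^2\le2\lambda^2$. Let $\rho$ be the first round $t\ge3$ with $|\zeta|\ge a$, or $T+1$ if there is none. Call round $t$ \emph{regular} if
\[
\min(m_1,m_2)\ge\lambda^{20}t\quad\text{and}\quad|\zeta|\le a+\lambda^{-3}.
\]
In a regular round $N\theta\ge\lambda^{30}/2$.

Besides the tapes, we use the following stacks for each agent $i$ and arm $k$: its observations, its marked tape entries, its other observations, and its silent pulls. We also use three disjoint stacks: its observations before round $\rho$, the broadcasts before round $\rho$ that it did not observe, and its observations from round $\rho$ on. Let $Q_i$ be the sum of the squared heights of these last three stacks over both arms.

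\begin{lemma}\label{lem:good}{\bf(Good event)}
There is an event $\cG$ with $\P(\cG^c)\le1/(NT)$ on which the following hold, for all agents, arms and indices up to $NT$.
\begin{enumerate}[label={\normalfont(G\arabic*)},leftmargin=35pt]
\item All the stacks above have height at most $\sqrt{20\lambda}$. Also $|W_k(m')-W_k(m)|\le\sqrt{20\lambda|m'-m|}$, and $|\sum_{j\le m}\epsilon_{k,j}^2-m|\le\delta m$ for $m\ge\lambda^{20}$.
\item $|\sum_{j\le m}B^{(i)}_{k,j}-pm|\le3\sqrt{\lambda m}$.
\item The number $b_k$ of broadcasts of arm $k$ in a round lies in $[r_k/2-\lambda^2,\,2r_k+\lambda^2]$, where $r_k$ is its conditional mean.
\item The conditional probabilities that agent $i$ pulls arm $k$, summed over the rounds $t\ge3$ with $N_k^{(i)}\le M$, total at most $4M$.
\item In the main case, in every regular round and for all real $x$, with $y=(x-\sqrt p\,\zeta)/\sqrt{1-p}$,
\[
\big|\#\{i:z_i\le x\}-N\Phi(y)\big|\le0.01N\Phi(y)+\lambda^2 .
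\]
The same holds for $\#\{i:z_i>x\}$ with $\Phi(-y)$ in place of $\Phi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (G1)--(G3) follow from Lemma~\ref{lem:height}, the Gaussian, chi-squared, Hoeffding and Chernoff tail bounds, and a union bound.

For (G4), let $I_t$ indicate a pull of arm $k$ in such a round, and let $\pi_t$ be its conditional mean. Then $\exp(\sum_t\pi_t/2-\sum_tI_t)$ is a supermartingale and $\sum_tI_t\le M$. So $\P(\sum_t\pi_t>4M)\le e^{-M}\le e^{-\lambda^3}$.

For (G5), assume (G1) and (G2). An agent has at most $t$ observations other than its marked entries. Whenever $m_k\ge\lambda^{20}t$, therefore,
\begin{equation}\label{eq:count}
|N_k^{(i)}-pm_k|\le3\sqrt{\lambda m_k}+t\le\delta pm_k .
\end{equation}
The noise sum of these other observations is at most $\sqrt{20\lambda t}$ in absolute value, and it contributes $O(\sqrt{\lambda t/(pm_k)})=O(\lambda^{-9})$ to the score. In a regular round $\Delta\sqrt h=O(\lambda)$ by \eqref{eq:scores}. So replacing each $N_k^{(i)}$ by $pm_k$ changes the score by $O(\delta\lambda)$. This gives
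\begin{equation}\label{eq:profile}
z_i=\sqrt p\,\zeta+\sqrt{1-p}\;Y_i(m_1,m_2)+O(\lambda^{-7}),
\end{equation}
where
\[
Y_i(m_1,m_2)=\sqrt{\frac h{p(1-p)}}\ \sum_{k=1}^2\frac{(-1)^{k+1}}{m_k}\sum_{j\le m_k}\big(B^{(i)}_{k,j}-p\big)\epsilon_{k,j}.
\]
Fix $m_1,m_2\in[\lambda^{20},NT]$ and condition only on tapes that satisfy (G1). The $Y_i$ are then i.i.d.\ over agents. Each is a sum of independent centered terms of size $O(\lambda^{-9})$, with total variance $1+O(\delta)$.

We use the following form of Cram\'er's theorem, a special case of \cite[Proposition 4.5]{CFS13}. If $Y$ is a sum of independent centered variables bounded by $\eta\le1$, with total variance $1$, then
\[
\P(Y\ge y)=\big(1+O((1+y^3)\eta)\big)\Phi(-y)\qquad\text{for }0\le y\le\eta^{-1/3}.
\]
Applied to both tails, it gives $\P(Y_i\le y)=(1+o(1))\Phi(y)$ and $\P(Y_i>y)=(1+o(1))\Phi(-y)$, uniformly for $|y|\le2\sqrt\lambda$.

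By the Chernoff bound, each of the corresponding counts differs from its mean $\nu$ by at most $\nu/200+\lambda^2/2$, except with probability $2e^{-c\lambda^2}$. Take a union bound over all $(m_1,m_2)$ and over a grid of mesh $\lambda^{-2}$ in $[-2\sqrt\lambda,2\sqrt\lambda]$. On this range a shift of $2\lambda^{-2}$ changes either tail by a factor $1+o(1)$, and $N\Phi(-2\sqrt\lambda+1)\le1$. Monotonicity and \eqref{eq:profile} now give (G5) for all $x$.
\end{proof}

Let $q=\sum_i\Phi(-z_i)$ be the conditional mean number of pulls of arm $2$ in a round. In the main case put
\[
\varphi=\Phi\Big(-\sqrt{\tfrac p{1-p}}\,|\zeta|\Big),\qquad
\psi=\Phi\Big(-\sqrt{\tfrac p{2-p}}\,|\zeta|\Big).
\]
In a regular round the Gaussian tail bounds give
\begin{equation}\label{eq:mills}
c\theta/\sqrt\lambda\le\varphi\le\theta,\qquad c\theta^\beta/\sqrt\lambda\le\psi\le\theta^\beta,\qquad\varphi\le\psi .
\end{equation}

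\begin{lemma}\label{lem:rates}{\bf(Broadcast rates)}
On $\cG$, in a regular round with $\zeta\ge0$,
\[
cN\varphi\le b_1\le CN\varphi,\qquad b_2\ge cN\psi,\qquad N\psi/2\le q\le2N\psi .
\]
If $\zeta<0$, the bounds on $b_1,b_2$ hold with the arms exchanged, and still $q\ge N\psi/2$.
\end{lemma}
\begin{proof}
Since $N\varphi\ge\lambda^{29}$, the additive errors in (G3) and (G5) are negligible. Let $F(x)=\#\{i:z_i\le x\}$. Then $q=\int F\,d\Phi$, so by (G5) $q$ is within $2\%$ of $N\Phi(-\sqrt{p/(2-p)}\,\zeta)$. This proves the claims about $q$.

Let $\zeta\ge0$. Log-concavity of $\Phi$ gives $\Phi(-w-1)\le0.32\,\Phi(-w)$ and $\Phi(-w+1)\ge1.68\,\Phi(-w)$ for $w\ge0$. Hence
\[
F(-1)\le0.33N\varphi,\qquad0.98N\varphi\le F(0)\le1.02N\varphi,\qquad F(1)\ge1.6N\varphi .
\]
An agent with score in $(-1,0)$ broadcasts arm $1$ with probability at least $\Phi(-1)$. The same holds for scores in $(0,1]$ and arm $2$. So $r_1,r_2\ge cN\varphi$. Also $r_1\le F(0)$, and $q\le r_2+F(0)\le Cr_2$. Now apply (G3). The case $\zeta<0$ is symmetric.
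\end{proof}

\begin{lemma}\label{lem:before}{\bf(Rounds before $\rho$)}
In the main case, on $\cG$, all rounds $3\le t<\rho$ are regular, $m_k(\rho)\ge\lambda^{20}\rho$ for both arms, and
\[
\sum_{3\le t<\rho}q(t)\lesssim e^{Q_0/2}N^{1-\beta}M^\beta T_*^{1-\beta}.
\]
\end{lemma}
\begin{proof}
We have $m_k(3)=N\ge3\lambda^{20}$. By Lemma~\ref{lem:rates}, a regular round increases both counts by at least $cN\theta/\sqrt\lambda\ge\lambda^{20}$. The first two claims follow by induction.

In a round before $\rho$, \eqref{eq:scores} gives
\[
N\le\min(m_1,m_2)\le2h\le2(a+\sqrt{40\lambda})^2/\Delta^2\le M.
\]
So there are at most $T_*$ such rounds, and $\sum_{t<\rho}N\theta(t)\lesssim M$.

If $\zeta\ge0$, then $q\le2N\theta^\beta$. If $\zeta<0$, then $\zeta^2\le Q_0$, so $\theta^\beta\ge e^{-Q_0/2}$ and $q\le N\le e^{Q_0/2}N\theta^\beta$. Finally, H\"older's inequality gives $\sum_tN\theta^\beta\le N^{1-\beta}T_*^{1-\beta}(\sum_tN\theta)^\beta$.
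\end{proof}

\begin{lemma}\label{lem:after}{\bf(Rounds from $\rho$ on)}
On $\cG$, for every agent $i$ and every round $\rho\le t\le T$,
\[
\Phi(-z_i(t))\lesssim N^{-\beta}\big(e^{Q_0/2}+e^{Q_i/2}\big).
\]
\end{lemma}
\begin{proof}
This is trivial outside the main case. In the main case,
\[
e^{-a^2/2}\le\exp\Big(-\frac{pa^2}{2(2-p)}\Big)=\Big(\frac{\lambda^{30}}N\Big)^\beta\lesssim N^{-\beta}.
\]
If $\zeta(\rho)\le-a$, then $Q_0\ge a^2$ by \eqref{eq:scores}, and the claim follows. So assume $\zeta(\rho)\ge a$. Put $z=z_i(t)$. Since $\Phi(-z)\le e^{-z_+^2/2}$, it suffices to prove
\begin{equation}\label{eq:key}
Q_i+z_+^2\ge\frac p{2-p}\,a^2-1 .
\end{equation}

Let $m_k$ and $h$ refer to round $\rho$. For arm $k$, suppose that before $\rho$ agent $i$ made $n_k$ observations and missed $u_k$ broadcasts, and that it made $f_k$ further observations before round $t$. Let $X_k,U_k,F_k$ be the corresponding noise sums. Put
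\[
\bar m_k=n_k+u_k,\qquad n_k'=n_k+f_k,\qquad
e_k=\frac{X_k+U_k}{\bar m_k},\qquad g_k=\frac{X_k+F_k}{n_k'} .
\]
The average $e_k$ is taken over the broadcasts before $\rho$ and at most $\rho\le\lambda^{-20}m_k$ silent pulls. Hence $\bar m_k\le(1+\delta)m_k$, and (G1) gives $|e_k-W_k(m_k)/m_k|\le\delta/\sqrt{m_k}$. Therefore
\[
\Delta+e_1-e_2\ge\frac{a-2\delta}{\sqrt h},\qquad\text{while}\qquad
\Delta+g_1-g_2=z\sqrt{1/n_1'+1/n_2'} .
\]
Subtracting eliminates $\Delta$:
\begin{equation}\label{eq:subtract}
(e_1-g_1)-(e_2-g_2)+z_+\sqrt{1/n_1'+1/n_2'}\ge\frac{a-2\delta}{\sqrt h}.
\end{equation}

The left side is a linear form in $z_+$ and the six numbers $X_k/\sqrt{n_k}$, $U_k/\sqrt{u_k}$, $F_k/\sqrt{f_k}$, where empty sums are omitted. The squares of these seven numbers total at most $Q_i+z_+^2$. Arm $k$ contributes the following to the sum of squared coefficients:
\begin{align*}
n_k\Big(\frac1{\bar m_k}-\frac1{n_k'}\Big)^2+\frac{u_k}{\bar m_k^2}+\frac{f_k}{(n_k')^2}+\frac1{n_k'}
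&=\frac1{\bar m_k}+\frac2{n_k'}\Big(1-\frac{n_k}{\bar m_k}\Big)\\
&\le\frac2{n_k}-\frac1{\bar m_k}\le(1+4\delta)\,\frac{2-p}{p\,m_k}.
\end{align*}
Here we used $n_k'\ge n_k$ and then \eqref{eq:count}. Cauchy--Schwarz in \eqref{eq:subtract} now gives
\[
(Q_i+z_+^2)(1+4\delta)\frac{2-p}{p}\ge(a-2\delta)_+^2 .
\]
Since $a^2\le2\lambda^2$, this implies \eqref{eq:key}.
\end{proof}

We now prove Theorem~\ref{thm:upper}. Initialization accounts for $N$ pulls of arm $2$ and $2N$ broadcasts. Afterwards, agent $i$ pulls arm $2$ with probability $\Phi(-z_i)$ and broadcasts with probability $\Phi(-|z_i|)\le\Phi(-z_i)$. We bound the expected sums of these probabilities. The event $\cG^c$ contributes at most $1$. By Lemmas~\ref{lem:height} and~\ref{lem:before}, the rounds before $\rho$ contribute $\lesssim N^{1-\beta}M^\beta T_*^{1-\beta}$.

By (G2), $N_k^{(i)}\le M$ implies $m_k\le2M/p$. The count $m_k$ starts at $N$ and grows by at most $N$ per round. So
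\begin{equation}\label{eq:budget}
\text{the rounds $t\ge3$ with $m_k\le2M/p$ contain at most $2M/p$ broadcasts of arm $k$.}
\end{equation}
Each pair $(i,t)$ with $t\ge\rho$ falls in at least one of four classes.

\emph{(I) The leader of agent $i$ has at most $M$ observations.} An agent pulls its leader with probability at least $1/2$. By (G4), each agent has at most $16T_*$ such rounds. By Lemmas~\ref{lem:height} and~\ref{lem:after}, the class contributes $\lesssim N^{1-\beta}T_*\le N^{1-\beta}M^\beta T_*^{1-\beta}$.

\emph{(II) The leader is arm $1$ and $N_2^{(i)}\le M$.} Pulls of arm $2$ and broadcasts coincide here. By \eqref{eq:budget}, the class contributes at most $\min(2M/p,NT)\lesssim\min(M,\sqrt{MNT})$.

\emph{(III) The leader is arm $2$ and $N_1^{(i)}\le M$.} Write $\sum_{\rm III}$ for the sum over this class, taken to be empty off $\cG$. The agent broadcasts with probability $\Phi(z_i)$, so \eqref{eq:budget} gives $\E\sum_{\rm III}\Phi(z_i)\le2M/p$. This bounds the communication cost of the class.

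To bound its size we weight by $1/\Phi(z_i)$, as in \cite{AG17}, and use Cauchy--Schwarz, as in \cite{RV16}. By \eqref{eq:scores} we have $-\sqrt{Q_i'}\le z_i\le0$, so $1/\Phi(z_i)\lesssim e^{Q_i'/2}$. With Lemma~\ref{lem:height},
\[
\E\sum\nolimits_{\rm III}1\le\Big(\E\sum\nolimits_{\rm III}\Phi(z_i)\Big)^{1/2}\Big(\E\sum\nolimits_{\rm III}\frac1{\Phi(z_i)}\Big)^{1/2}\lesssim\sqrt{MNT}.
\]
By (G4), agent $i$ also has $\lesssim Me^{Q_i'/2}$ rounds in this class, so $\E\sum_{\rm III}1\lesssim NM$.

\emph{(IV) Both arms have more than $M$ observations.} Then $z_i\ge\Delta\sqrt{M/2}-\sqrt{40\lambda}\ge\lambda$, and the class contributes at most $NT\,\Phi(-\lambda)\le1$.

Since $\beta\le1/2$, we have $M^\beta T_*^{1-\beta}\le\min(M,\sqrt{MT})$ and $\sqrt N\le N^{1-\beta}$. Adding the contributions,
\[
\frac{\E[R(T)]}\Delta\lesssim N+\min\big\{N^{1-\beta}\sqrt{MT},\,NM\big\},\qquad
\E[L(T)]\lesssim N+N^{1-\beta}M .
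\]
Substituting $M=\lambda^3/\Delta^2$ and using $N\Delta\le\min(\sqrt{NT},N/\Delta)$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We keep the notation of Appendix~\ref{app:upper}. Constants may now depend on $p$, and $D$ is chosen last. For large $D$ we are in the main case and $a^2\ge\frac{1-p}p\log N\ge\frac{1-p}pD\log\lambda$. So for any given $c$ and $C$ we may assume $a\ge C$ and $e^{-ca^2}\le\lambda^{-C}$. Put
\[
S=\lambda^{41}T,\qquad\Delta=a/\sqrt S\le T^{-1/2}.
\]

For a small constant $\varepsilon$, fixed below, let $\cE$ be the event that $Q_0\le a^2/4$ and
\begin{equation}\label{eq:local}
W_k(m)^2/m\le A+\varepsilon\,|\log(m\Delta^2)|\qquad\text{for both arms and all }m .
\end{equation}
On the block $e^j\le m\Delta^2<e^{j+1}$, the maximal inequality bounds the failure probability of \eqref{eq:local} for one arm by $2\exp(-(A+\varepsilon(|j|-1))/(2e))$. Choose $A=A(\varepsilon)$ so that the sum over $j\in\mathbb Z$ and both arms is below $1/4$. With Lemma~\ref{lem:height}, this gives $\P(\cE\cap\cG)\ge1/2$. We show that on $\cE\cap\cG$ every round $3\le t\le T$ is regular.

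\begin{lemma}\label{lem:ratio}{\bf(Arm 2 is pooled first)}
On $\cE\cap\cG$, every round $t<\rho$ with $m_1\ge S/8$ has $m_2\ge\lambda^{10}S$.
\end{lemma}
\begin{proof}
Rounds before $\rho$ are regular, so Lemma~\ref{lem:rates} applies. If $\zeta\ge0$, then $b_1/b_2\le C\varphi/\psi\le Ce^{-c\zeta^2}$, because $\Phi(-w)e^{w^2/2}$ is decreasing. If $\zeta<0$, then $b_1/b_2\le C/\varphi\le Ce^{C\zeta^2}$.

Consider such a round with $m_1\ge S/16$. Put $s=m_2\Delta^2$ and $y=\sqrt{A+\varepsilon|\log s|}$. Since $m_1\Delta^2\ge a^2/16$ is large, \eqref{eq:local} gives $|W_1(m_1)|/m_1\le\Delta/2$. Hence
\[
\zeta\ge\tfrac12\Delta\sqrt h-y,\qquad\Delta^2h\ge\min(s,a^2)/32 .
\]
Thus $\zeta_-\le y$ and $\zeta_+^2\ge\min(s,a^2)/256-y^2$. For $\varepsilon$ small enough in terms of $p$, we obtain
\[
b_1/b_2\le C\max(s,1/s)^{1/2}e^{-c\min(s,a^2)} .
\]

The round increases $s$ by $\Delta^2b_2$, and at most doubles it because $b_2\le N\le m_2$. We may therefore compare the sum of $b_1$ over such rounds with an integral, after halving $c$. The rounds with $m_1\ge S/16$ and $m_2<\lambda^{10}S$ add to $m_1$ at most
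\[
\frac C{\Delta^2}\int_0^{2\lambda^{10}a^2}\max(s,1/s)^{1/2}e^{-c\min(s,a^2)}\,ds
\le\frac C{\Delta^2}\big(1+\lambda^Ce^{-ca^2}\big)\le\frac{CS}{a^2}.
\]
So as long as $m_2<\lambda^{10}S$, we have $m_1\le S/16+N+CS/a^2<S/8$.
\end{proof}

If $\rho>T$, all rounds are regular by Lemma~\ref{lem:before}. Suppose $\rho\le T$. Since $|\zeta-\Delta\sqrt h|\le a/2$, we have $\zeta(\rho)\ge a$ and $m_1(\rho)\ge h(\rho)\ge S/4$. In particular $\rho>3$.

Let $t_1=\rho-1$. Then $m_1(t_1)\ge S/8$, so $m_2(t_1)\ge\lambda^{10}S$ by Lemma~\ref{lem:ratio}. Also $\zeta(t_1)<a$ gives $h(t_1)\le9S/4$, and so $m_1(t_1)\le5S$.

Consider any round $t\ge t_1$ with
\begin{equation}\label{eq:window}
m_1(t)\le m_1(t_1)+\lambda^{-10}S .
\end{equation}
Then $h(t)=(1+O(\lambda^{-10}))\,m_1(t_1)$. By (G1), the term $\sqrt h\,W_2(m_2)/m_2$ is $O(\lambda^{-9/2})$ in both rounds, and the term $\sqrt h\,W_1(m_1)/m_1$ changes by $O(\lambda^{-9/2})$ between them. Hence $|\zeta(t)-\zeta(t_1)|\le\lambda^{-4}$.

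Round $\rho$ satisfies \eqref{eq:window} because $N\le T$, and $\zeta(t_1)<a\le\zeta(\rho)$. So every round satisfying \eqref{eq:window} has $|\zeta-a|\le2\lambda^{-4}$. Such a round is regular, since both counts are at least $S/8\ge\lambda^{20}T$. By Lemma~\ref{lem:rates} it has $b_1\le CN\theta\le C\lambda^{30}$. As $C\lambda^{30}T\le\lambda^{-10}S$, induction shows that \eqref{eq:window} holds through round $T$.

Thus all rounds $3\le t\le T$ are regular on $\cE\cap\cG$. In each of them $N\psi\gtrsim N^{1-\beta}$ by \eqref{eq:mills}, and Lemma~\ref{lem:rates} gives $q\gtrsim N^{1-\beta}$ and $b_1+b_2\gtrsim N^{1-\beta}$. Therefore
\[
\E[R(T)]\gtrsim\Delta TN^{1-\beta},\qquad\E[L(T)]\gtrsim TN^{1-\beta}.
\]
Since $\Delta^2T=a^2\lambda^{-41}$ and $1-\beta=1/(2-p)$, the theorem follows.\qed

\end{document}
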